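# Weight Decay Makes Path-Dependent NJ-ODEs Extrapolate Exponential Growth Above a Critical Training Window

Claude

*Autonomous unpublished manuscript*

## Abstract

The Path-Dependent Neural Jump ODE (PD-NJ-ODE) is known to learn optimal forecasts at the lead times that occur in its training data. Andersson et al. (2024) argue informally that, for linear SDEs, weight decay should also make it correct at all longer lead times. We ask how much of the growth the model has to see for this to happen. We consider positive processes with exponentially growing conditional mean, and shallow ReLU networks of unrestricted width and latent dimension. If the gaps between training observations reach a certain finite length, the trained model converges to the true conditional expectation at every lead time. If the gaps are short, it prefers dynamics that are too slow, and its long-term forecasts are wrong even with unlimited data. For $d$ coordinates with common growth rate $\mu\to\infty$, the critical length is $(2(d+1)+o(1))\log\mu/\mu$. In particular, joint training can destroy an extrapolation that separate models achieve.

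## 1 Introduction

The Neural Jump ODE (Herrera et al., 2021) and its path-dependent version (Krach et al., 2022) learn conditional expectations from irregular observations. Their guarantees are confined to the support of the observation times (Andersson et al., 2024, Section 5.2). If consecutive observations are never more than $\Delta$ apart, the loss does not depend on forecasts with longer lead times. We call $\Delta$ the *training window*.

Andersson et al. (2024, Example B.1) give a reason to expect more. The conditional expectation of a linear SDE is represented by a linear jump network, a linear vector field and a linear readout. Since weight decay favours simple networks, they expect the trained model to find this representation and to continue the exponential growth indefinitely.

The linear model has a competitor, however. The vector field can run too slowly and keep a latent clock, from which a nonlinear readout restores the missing growth until the window ends. Both models fit the data, so the penalty has to decide between them. We show that the decision depends on the window.

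- For long windows, the linear model beats every competitor, and the trained model extrapolates to all lead times (Theorem 3.3).
- For short windows, it loses and extrapolation fails (Theorem 4.1).
- For a common large growth rate $\mu$, the change occurs when the growth factor $e^{\mu\Delta}$ reaches $\mu^{2(d+1)}$, up to powers of $\log\mu$.

### 1.1 Related Work

Later convergence results for NJ-ODEs (Heiss et al., 2024; Krach et al., 2026) also measure the error at observation times. Krach & Teichmann (2024) learn long-term forecasts by withholding inputs, so that long lead times enter the loss. To our knowledge, Theorem 3.3 is the first guarantee for this model class at lead times that are absent from the data.

The penalty that weight decay induces on a single shallow network is well understood (Bach, 2017; Savarese et al., 2019; Ongie et al., 2020). We use the representation of wide networks by measures from this literature. Xu et al. (2021) show that ReLU feedforward networks in the kernel regime extrapolate linearly. Cohen-Karlik et al. (2023) prove temporal extrapolation for *linear* recurrent networks trained by gradient flow.

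The closest work on the cost of dynamics is Boix-Adsera (2025). He computes the minimal weight norm of linear residual networks with embedding and unembedding layers, and bounds the nonlinear cost through Jacobians, following Jacot (2023). Esteve et al. (2020) give a related Grönwall bound. These results concern the map at the final time, and our Lemma 3.5 is of the same kind. The volume estimates for linear ODEs that we use are classical (Muldowney, 1990). The new ingredients are the price of a clock (Lemma 3.6 and Example 4.3) and an exact rigidity result (Proposition 3.7).

### 1.2 Outline of the Work

Section 2 recalls the model. Sections 3 and 4 treat long and short windows, and Section 5 discusses consequences and limitations. The rigidity result is proved in Appendix A.

## 2 Recall: the PD-NJ-ODE

### 2.1 Intuitive Example Application

Consider $d$ disease markers that grow exponentially on average. In a study, no patient waits longer than $\Delta$ between two visits. We train on this study and then want a forecast for a patient who will stay away for a time $10\Delta$.

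### 2.2 Technical Background and Mathematical Notation

Let $X$ take values in $\mathbb R_+^d=[0,\infty)^d$. As in Example B.1 of Andersson et al. (2024), it is observed completely and without noise, at random times $0=t_0<\dots<t_n\le T$ with $n\ge1$. Let $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_d)$ with all $\mu_i>0$.

**Assumption 2.1.**

1. $e^{-t\Lambda}X_t$ is a square-integrable càdlàg martingale, independent of the observation times and their number.
2. All gaps $t_i-t_{i-1}$ are at most $\Delta$, and $(X_0,t_1)$ has support $\mathbb R_+^d\times[0,\Delta]$.

Correlated Black–Scholes processes with a nondegenerate lognormal initial value are examples. A *history* is a sequence $\mathfrak h=(t_l,x_l)_{l\le i}$ of observation times and values, and $x(\mathfrak h)=x_i$ is its last value. We identify $x\in\mathbb R_+^d$ with the initial history $(0,x)$. The optimal forecast at lead time $u$ is $e^{u\Lambda}x(\mathfrak h)$.

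Let $\Sigma_i$ be the signature of the interpolated observations up to $t_i$, truncated at an arbitrary fixed level. We use only that $\Sigma_i$ is continuous in the history and that $\Sigma_0$ is constant.

**Definition 2.2.** The PD-NJ-ODE is given by $H_{0-}=0$ and
$$
H_{t_i}=\rho(H_{t_i-},t_i,\Sigma_i,X_{t_i}),\qquad \dot H_t=f(H_t,t,t_i,\Sigma_i,X_{t_i})\ \text{ on }(t_i,t_{i+1}),\qquad Y_t=g(H_t).
$$
Each of $\rho,f,g$ has the form $z\mapsto b_0+\sum_k a_k\sigma(\langle w_k,z\rangle+b_k)$ with $\sigma=\max(\cdot,0)$. The widths and the dimension of $H$ are arbitrary, and $\theta$ collects all weights and biases. We write $Y^\theta(\mathfrak h,u)$ for the output a time $u\ge0$ after the end of $\mathfrak h$, if no further observation arrives.

This differs from the original definition in two ways. First, the outputs are not truncated, in agreement with the implementation of Andersson et al. (2024, Appendix D.1). Second, the last input is $X_{t_i}$ instead of $X_0$. This changes nothing on the first interval, and later $X_{t_i}-X_0$ is part of the first signature level.

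The training loss $\hat\Phi_N(\theta)$ is the average over $N$ independent paths of
$$
\frac1n\sum_{i=1}^n\big(\varsigma\,|X_{t_i}-Y_{t_i}|+|X_{t_i}-Y_{t_i-}|\big)^2 .
$$
Our results hold for the original loss ($\varsigma=1$) and for the noise-adapted loss ($\varsigma=0$). Let $\Phi(\theta)$ be the expected loss and $\Psi^*$ that of the optimal forecast. Throughout,
$$
\mu=\min_i\mu_i,\qquad A=\Lambda/\mu,\qquad S=\mu\Delta,
$$
and $C$ denotes constants that depend only on $A$. For equal rates, they depend only on $d$.

## 3 PD-NJ-ODE with a Long Training Window

The vector field pays for the rate at which it expands volume. The $d$ growing coordinates use up the whole budget of the linear vector field, while a useful clock needs one more growing direction. We show that, on a long window, the other two networks cannot make up for this at an acceptable price.

### 3.1 Setting with Weight Decay

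The *cost* of a model is $R(\theta)=\frac12|\theta|_2^2$. For $\lambda>0$, let $\theta_{\lambda,N}$ be any parameter whose objective
$$
\hat\Phi_N(\theta)+\lambda R(\theta)
$$
is within $1/N$ of the infimum over all widths, latent dimensions and weights. A bias-free network costs at least $\sum_k|a_k||w_k|$, with equality after rescaling its neurons. Thus the linear model $\rho=\sigma(x)$, $f=\Lambda\sigma(H)$, $g=\sigma(H)$ costs
$$
R_{\rm lin}=2d+\operatorname{tr}\Lambda .
$$

A model is *reduced* if it has no biases, $\rho$ uses only the last observation $x$, and $f$ uses only $(H,x)$. Its forecast depends only on $(x,u)$ and is positively homogeneous in $x$. Setting all other parameters of $\theta$ to zero gives a reduced model $\theta^\circ$, with $R(\theta)=R(\theta^\circ)+\frac12|\theta-\theta^\circ|^2$.

A sequence $(\theta_k)$ *fits the window* if $Y^{\theta_k}(x,u)\to e^{u\Lambda}x$ locally uniformly on $\mathbb R_+^d\times[0,\Delta]$. Let $R_\Delta\le R_{\rm lin}$ be the infimum of $\liminf R(\theta_k)$ over reduced sequences that fit the window. It is nondecreasing in $\Delta$, and it is attained by a diagonal argument. A sequence, reduced or not, is *minimal* if it fits the window and $\limsup R(\theta_k)\le R_\Delta$.

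**Lemma 3.1.** *On every compact set of pairs $(\mathfrak h,u)$, the forecasts of all models of cost at most $R_0$ are uniformly bounded and equicontinuous, and $|Y^\theta-Y^{\theta^\circ}|\le L|\theta-\theta^\circ|$ for some constant $L$. If $(\theta_k)$ is minimal, then so is $(\theta_k^\circ)$.*

*Proof.* Each network is $R_0$-Lipschitz, and its value at zero is bounded in terms of $R_0$. By Cauchy–Schwarz, the reduction changes its value by at most a constant times $|\theta-\theta^\circ|(1+|z'|)$, where $z'$ collects the disconnected inputs. Grönwall's inequality gives the first claim.

For initial histories, $z'$ does not depend on $x$. Hence $|Y^{\theta_k}-Y^{\theta_k^\circ}|\le L'$ on all of $\mathbb R_+^d\times[0,\Delta]$. By homogeneity,
$$
|Y^{\theta_k^\circ}(x,u)-e^{u\Lambda}x|\le r^{-1}\big(|Y^{\theta_k}(rx,u)-e^{u\Lambda}rx|+L'\big).
$$
Let $k\to\infty$ and then $r\to\infty$. ∎

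**Lemma 3.2.** *Almost surely the following holds. If $\lambda_k\to0$ and each $N_k$ is large enough, then $(\theta_{\lambda_k,N_k})$ is minimal.*

*Proof.* Fix a reduced sequence $(\vartheta_j)$ attaining $R_\Delta$. Its error on the window is $o(1)|x|$, so $\Phi(\vartheta_j)\to\Psi^*$. Almost surely, the empirical law of the training paths converges weakly and $\hat\Phi_N(\vartheta_j)\to\Phi(\vartheta_j)$ for all $j$. Then, for every $\lambda$,
$$
\limsup_N\big(\hat\Phi_N(\theta_{\lambda,N})+\lambda R(\theta_{\lambda,N})\big)\le\Psi^*+\lambda R_\Delta .
$$
By Lemma 3.1, every subsequence has a further subsequence along which the forecasts converge locally uniformly to some $y$. Drop the post-jump term, use compactly supported cutoffs, and apply the orthogonality of conditional expectations. Along this subsequence we obtain
$$
\liminf\hat\Phi_N(\theta_{\lambda,N})\ge\Psi^*+\mathbb E\big[n^{-1}|y(X_0,t_1)-e^{t_1\Lambda}X_0|^2\big].
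$$
Hence $\limsup_NR(\theta_{\lambda,N})\le R_\Delta$, and the last expectation is at most $\lambda R_\Delta$. In particular, the limits $y$ are locally bounded and equicontinuous, uniformly in $\lambda$. By the support assumption, they converge locally uniformly to $e^{u\Lambda}x$ on the window as $\lambda\to0$. ∎

### 3.2 Extrapolation Theorem

**Theorem 3.3.** *Let Assumption 2.1 hold. There is a constant $C$ with the following property. Suppose that*

- *(a) $\Delta\ge C\max(1,1/\mu)$, or*
- *(b) all rates equal $\mu$ and $\mu\Delta\ge2(d+1)\log(1+\mu)+C$.*

*Then $R_\Delta=R_{\rm lin}$, and almost surely, for every compact set $D$ of pairs $(\mathfrak h,u)$,*
$$
\lim_{\lambda\to0}\ \limsup_{N\to\infty}\ \sup_{D}\big|Y^{\theta_{\lambda,N}}(\mathfrak h,u)-e^{u\Lambda}x(\mathfrak h)\big|=0 .
$$

Neither $u$ nor the gaps in $\mathfrak h$ have to be below $\Delta$.

For the proof we pass to infinite width. A *wide network* between separable Hilbert spaces is a map
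$$
\phi(z)=\int\alpha\,\sigma(\langle\omega,z\rangle)\,\nu_\phi(d\alpha,d\omega),
$$
where $\nu_\phi$ is a measure of finite mass $|\nu_\phi|$ on *neurons* $(\alpha,\omega)$ with $|\alpha|,|\omega|\le1$. Let $\mathcal H=\ell^2$, and let $\iota$ embed $\mathbb R^d$ as the second summand of $\mathcal H\oplus\mathbb R^d$. In the rescaled time $s=\mu u$, a *wide model* is given by
$$
U(x,0)=\rho(x)+\iota x,\qquad \partial_sU=f(U),\qquad Y=g(U).
$$
Here $\rho$ and $f$ have output weights $\alpha\in\mathcal H$, and $g$ has input weights $\omega\in\mathcal H$. The model *fits on $[0,S]$* if $Y=e^{sA}x$ there. Set
$$
\delta=|\nu_\rho|+|\nu_g|-2d,\qquad \varepsilon=\operatorname{tr}A-|\nu_f| .
$$
The cost of the wide model is
$$
|\nu_\rho|+\mu|\nu_f|+|\nu_g|=R_{\rm lin}+\delta-\mu\varepsilon. \tag{1}
$$
Every reduced model defines a wide model of at most the same cost.

**Lemma 3.4.** *Every sequence of reduced models with bounded cost has a subsequence whose forecasts converge, locally uniformly on $\mathbb R_+^d\times[0,\infty)$, to those of a wide model. Its cost is at most the lower limit of the costs along the subsequence.*

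*Proof.* Let $(z_j)$ be dense in $\mathbb R_+^d\times[0,\infty)$. By Gram–Schmidt, embed the $k$-th latent space isometrically in $\ell^2$ so that $H_k(z_j)$ lies in the span of the first $j$ basis vectors. The maps $H_k$ are locally bounded and locally Lipschitz, uniformly in $k$. A subsequence therefore converges locally uniformly in norm.

Unit balls are compact and metrizable in the weak topology, so we may assume that the three measures converge too. For fixed $y,z$, the function $(\alpha,\omega)\mapsto\langle y,\alpha\rangle\sigma(\langle\omega,z\rangle)$ is weakly continuous. Since the networks are uniformly Lipschitz, $\phi_k(z_k)\to\phi(z)$ weakly whenever $z_k\to z$ in norm. This suffices to pass to the limit in the integrated model equations. ∎

A neuron is *active* at $z$ if $\langle\omega,z\rangle>0$. With $(\alpha\otimes\omega)v=\langle\omega,v\rangle\alpha$, put
$$
D\phi(z)=\int_{\rm active}\alpha\otimes\omega\,d\nu_\phi .
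$$
Then $\phi(z)=D\phi(z)z$, and the nuclear norm $\|D\phi(z)\|_*$ is at most the active mass. For Lipschitz $\psi$ we have $\nabla\sigma(\psi)=1_{\psi>0}\nabla\psi$ almost everywhere. By Fubini's theorem, the chain rule with $D\phi$ therefore holds almost everywhere along Lipschitz maps. Define
$$
K=Df(U),\qquad P=Dg(U),\qquad Z=\partial_xU\,e^{-sA}.
$$
Statements involving these are meant for almost all $x$ and $s$, with $Z$ chosen absolutely continuous in $s$. For a model that fits on $[0,S]$,
$$
\dot Z=KZ-ZA,\qquad U=Ze^{sA}x,\qquad PZ=I\ \text{ for }s\le S. \tag{2}
$$

For a linear map $B$ from or to $\mathbb R^d$, let $\operatorname{vol}B\le(\|B\|_*/d)^d$ be the product of its $d$ singular values. Let $\Pi_B$ be the orthogonal projection onto its range. By Liouville's formula, the volume spanned by any number of independent solutions of $\dot v=Kv$ has logarithmic derivative $\operatorname{tr}(\Pi' K)$, where $\Pi'$ projects orthogonally onto their span. This trace is at most the active mass of $f$.

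**Lemma 3.5.** *If a wide model fits on $[0,S]$, then $\delta\ge0$, and for $s\ge0$,*
$$
|\det(PZ)|\le\operatorname{vol}P\,\operatorname{vol}Z\le C(1+\delta)^{2d}e^{-\varepsilon s}.
$$

*Proof.* At $s=0$ we have $PB=I$ for $B=D\rho(x)$. Let $B=V|B|$ be the polar decomposition. Then $\|B\|_*=\operatorname{tr}|B|$ and $\|P\|_*\ge\operatorname{tr}(PV)=\operatorname{tr}|B|^{-1}$. So the active masses of $\rho$ and $g$ add up to at least $2d$. The second claim follows from Liouville's formula and $|\nu_\rho|,|\nu_g|\le2d+\delta$. ∎

The next lemma adds a $(d+1)$-st vector to this volume. For equal rates, $Q=U-\dot U$ measures how far the state is from pure exponential growth, so it records the motion of any clock.

**Lemma 3.6.** *Let $A=I$. If a wide model with $\varepsilon\ge0$ fits on $[0,S]$, then*
$$
|Q(x,s)|\le C(1+\delta)^{2d+1}|x|\quad(s\le S),\qquad\text{and}\qquad \varepsilon\le C(1+\delta)^{2d+2}e^{-S}.
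$$

*Proof.* Both $U$ and $\dot U$ solve $\dot v=Kv$, so $Q$ does too. Moreover, $PQ=Y-\dot Y=0$. Let $p$ project orthogonally onto $Q^\perp$. Then $PpZ=I$, so $\operatorname{vol}(pZ)\ge1/\operatorname{vol}P$. Liouville's formula for $Q$ and the columns of $\partial_xU$ gives
$$
\frac{|Q(s)|\,e^{ds}}{\operatorname{vol}P}\le|Q\wedge\partial_1U\wedge\dots\wedge\partial_dU|\le e^{ds}\,|Q(0)|\operatorname{vol}Z(0).
$$
Since $|Q(0)|\le C(1+\delta)|x|$, the first bound follows. It holds everywhere because $Q=U-f(U)$ is continuous.

For a unit vector $\xi\in\mathbb R^d$, let $U^\pm=U((1,\dots,1)\pm\xi,S)$ and $\chi(\xi)=U^+-U^-$. The map $\chi$ is odd and continuous. As $g(U^+)-g(U^-)=2e^S\xi$, we have $|\chi|\ge2e^S/|\nu_g|$.

By the Borsuk–Ulam theorem, some value of $\chi$ is orthogonal to any $d-1$ given vectors. We can therefore choose mutually orthogonal chords $\chi_i=U_i^+-U_i^-$, $i\le d$. With $v_i=\chi_i/|\chi_i|$, Bessel's inequality gives
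$$
\sum_{i=1}^d\frac{\langle v_i,f(U_i^+)-f(U_i^-)\rangle}{|\chi_i|}\le\int\sum_i|\langle\alpha,v_i\rangle|\,|\langle\omega,v_i\rangle|\,d\nu_f\le d-\varepsilon .
$$
Since $f(U)=U-Q$, the left-hand side is at least $d-C(1+\delta)^{2d+2}e^{-S}$. ∎

These bounds show that a competitor can save very little. The following result, proved in Appendix A, lets us conclude that it saves nothing.

**Proposition 3.7.** *There is a constant $C$ such that every wide model that fits on $[0,S]$ with $\varepsilon\ge0$, $\delta\le1/C$ and $S\ge C$ satisfies the following.*

1. *$S\varepsilon\le C\delta$.*
2. *If $A=I$, then $\varepsilon\le C(Se^{-S}+\delta)\delta$.*
3. *If $\delta=0$, then the model fits on $[0,\infty)$.*

*Proof of Theorem 3.3.* Consider a wide model of cost at most $R_{\rm lin}$ that fits on $[0,S]$. By (1), $0\le\delta\le\mu\varepsilon$. We first show that $\delta=0$.

In case (a), Lemma 3.5 and $PZ=I$ give $\Delta\delta\le S\varepsilon\le C+2d\delta$. So $\delta$ is small when $\Delta$ is large, and $S$ is large by assumption. Proposition 3.7(1) now gives $\Delta\delta\le C\delta$, which forces $\delta=0$.

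In case (b), we have $e^S\ge L(1+\mu)^{2d+2}$ with $L$ as large as we wish. Since $\delta\le\mu\varepsilon\le d\mu$, Lemma 3.6 gives
$$
\frac{\delta}{1+\delta}\le C\mu(1+d\mu)^{2d+1}e^{-S}\le\frac CL .
$$
So $\delta$ is small, and the same lemma gives $\delta\le C\mu e^{-S}$. By Proposition 3.7(2),
$$
\delta\le\mu\varepsilon\le C(\mu S+\mu^2)e^{-S}\delta .
$$
As $(1+\mu)^4\le e^S$ and $S\ge\log L$, the factor in front of $\delta$ is below one for large $L$. Hence $\delta=0$.

In both cases, Proposition 3.7 shows that $\varepsilon=0$ and that the model fits on $[0,\infty)$. Its cost is exactly $R_{\rm lin}$.

Now let $(\theta_k)$ be minimal. By Lemmas 3.1 and 3.4, every subsequence of $(\theta_k^\circ)$ has such a wide model as a limit point. Therefore $Y^{\theta_k^\circ}(x,u)\to e^{u\Lambda}x$ locally uniformly for all $u\ge0$, and
$$
R_{\rm lin}\le\liminf R(\theta_k^\circ)\le\limsup R(\theta_k)\le R_\Delta\le R_{\rm lin}.
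$$
It follows that $|\theta_k-\theta_k^\circ|\to0$, so Lemma 3.1 extends the convergence to $\theta_k$ and to all histories. If the iterated limit in the theorem were not zero, Lemma 3.2 would produce a minimal sequence contradicting this. ∎

## 4 PD-NJ-ODE with a Short Training Window

The exponent $2(d+1)$ has a simple explanation. Sharing the growth budget $d\mu$ among $d$ coordinates and one clock leaves each of them short by a factor $e^{S/(d+1)}$. The jump network and the readout can each supply the square root of this factor. This is affordable as long as $e^{S/(2d+2)}$ is well below $\mu$.

### 4.1 Failure of Extrapolation

**Theorem 4.1.** *Let Assumption 2.1 hold. There are $\Delta_0(\Lambda)>0$ and a constant $C$ with the following property. Suppose that*

- *(a) $\Delta\le\Delta_0(\Lambda)$, or*
- *(b) all rates equal $\mu\ge C$ and $\mu\Delta\le2(d+1)\log\mu-C\log\log\mu$.*

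*Then $R_\Delta<R_{\rm lin}$. Moreover, there is $u_0$ such that almost surely, for all $u\ge u_0$,*
$$
\liminf_{\lambda\to0}\ \liminf_{N\to\infty}\ \sup_{x\in[1,2]^d}\big|e^{-u\Lambda}Y^{\theta_{\lambda,N}}(x,u)-x\big|_\infty\ge\tfrac14 .
$$

### 4.2 Examples of Cheaper Models

The proof needs two constructions. In both, only the readout is a limit of finite networks, and the approximations form a reduced sequence that fits the window.

**Example 4.2 (A stored observation as a clock).** Let $d=1$ and $\kappa>0$. Start the latent state $(h,k)$ at $(x,\kappa x)$. Keep $k$ constant and let $dh/du=\frac\mu2\sigma(h+x)$. Then $h=(2e^{\mu u/2}-1)x$. With $z_*=2e^{\mu\Delta/2}-1$, we have on the window
$$
e^{\mu u}x=h+\frac{(h-x)^2}{4x}=\sigma(h)+\frac12\int_1^{z_*}\sigma\Big(h-\frac z\kappa k\Big)\,dz .
$$
Taking the right-hand side as the readout gives
$$
R_\Delta\le\sqrt{1+\kappa^2}+\frac{\mu}{\sqrt2}+1+\frac{z_*-1}{2}\sqrt{1+\frac{z_*^2}{\kappa^2}}. \tag{3}
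$$
As $\Delta\to0$ and then $\kappa\to0$, this tends to $2+\mu/\sqrt2<R_{\rm lin}$.

**Example 4.3 (A growing clock shared by all coordinates).** Let all rates equal $\mu$, and let $S\ge d+1$. Put $r=d\mu/(d+1)$ and $p=S/(d+1)$, and use the latent state
$$
h=\kappa e^{ru}x\in\mathbb R^d,\qquad k=\kappa e^{(r-1/\Delta)u}\textstyle\sum_ix_i .
$$
The jump network costs $\sqrt2\,d\kappa$ and the vector field costs $d\mu-1/\Delta$. Since $\sum_ih_i/k=e^{u/\Delta}\in[1,e]$,
$$
e^{\mu u}x=\kappa^{-1}k\,G(h/k),\qquad G(y)=y\,\big(\textstyle\sum_iy_i\big)^p .
$$
Only the values of $G$ on $\{y\ge0,\ 1\le\sum y_i\le e\}$ matter. Multiply $G$ by a fixed cutoff in $y$ and by a cutoff in $\sum y_i$ supported in $[\frac12,e(1+1/p)]$. For $j=d+3$, the result has $C^j$-norm at most $Cp^je^p$.

We use the following standard fact (Barron, 1993; Klusowski & Barron, 2018). Let $j>d/2+2$. On a fixed ball, a $C^j$-function supported in that ball is a uniform limit of shallow ReLU networks with $\sum_l|a_l||(w_l,b_l)|$ at most a constant times its $C^j$-norm.

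Multiplication by $k$ turns the biases into weights on $k$. So the readout costs at most $Cp^je^p/\kappa$, and optimizing over $\kappa$ gives
$$
R_\Delta\le d\mu-\frac\mu S+CS^{j/2}e^{S/(2d+2)}. \tag{4}
$$

*Proof of Theorem 4.1.* In case (a), apply (3) to each coordinate. In case (b), take $S=2(d+1)\big(\log\mu-(j/2+2)\log\log\mu\big)$ in (4). The last term is then at most $C\mu/\log^2\mu$, which is below $\mu/S$ for large $\mu$. By monotonicity in $\Delta$, we get $R_\Delta<R_{\rm lin}$ in both cases.

Let $(\theta_k)$ be minimal. Then so is $(\theta_k^\circ)$, and the definition of $R_\Delta$ forces $|\theta_k-\theta_k^\circ|\to0$. Hence every limit point of the forecasts comes from a wide model of cost at most $R_\Delta$. By (1), this model has $\delta\le R_{\rm lin}$ and $\mu\varepsilon\ge R_{\rm lin}-R_\Delta>0$.

The map $F_s=e^{-sA}Y(\cdot,s)$ has Jacobian determinant $\det(PZ)$. By Lemma 3.5, it maps $[1,2]^d$ to a set of measure less than $2^{-d}$ for almost every $s\ge s_0$, where $s_0$ does not depend on the limit point.

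Suppose $|F_s(x)-x|_\infty\le\frac14$ on this cube. Brouwer's theorem, applied to $x\mapsto z+x-F_s(x)$, then puts every $z\in[\frac54,\frac74]^d$ in the image. This is a contradiction. Continuity in $s$ and Lemma 3.2 complete the proof. ∎

## 5 Practical Implications of the Results

**Joint training can prevent extrapolation.** Let $d\ge2$, let all rates equal a large $\mu$, and let $\Delta=5\log\mu/\mu$. By Theorem 3.3, $d$ separately trained scalar models all extrapolate. By Theorem 4.1, the joint model does not. Feature sharing is usually regarded as a benefit of weight decay (Heiss et al., 2021; Andersson et al., 2024, Appendix B.2). In Example 4.3, the shared feature is the clock.

**The unit of time matters.** Stretching all time stamps leaves $S$ unchanged and lowers $\mu$. Once $\mu\le1$, Theorem 3.3(a) requires only $S\ge C$. A change of units can thus remove the logarithmic requirement. Some requirement remains at moderate rates. For $\mu=2$, the drift in the Black–Scholes experiment of Andersson et al. (2024), formula (3) with $\kappa=0.7$ gives $R_{0.15}<3.99<R_{\rm lin}=4$. So in our setting, windows up to $0.15$ are too short.

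**Growth is essential for selecting the linear model.** Let $d=1$ and consider a decay $e^{-\gamma u}x$. Use $h=\kappa xe^{-ru}$ and $k=\kappa x$. For $p=\gamma/r>1$,
$$
e^{-\gamma u}x=\kappa^{-1}\int_0^1p(p-1)z^{p-2}\sigma(h-zk)\,dz .
$$
This model costs at most $r+\sqrt2\kappa+\sqrt2\gamma/(r\kappa)$, which optimizes to $3(2\gamma)^{1/3}$. For $\gamma>4$, this is less than the cost $2+\gamma$ of the linear model, whatever the window. We do not know whether the minimizers extrapolate in this case.

**Limitations.** The theorems concern approximate global minimizers, with $N\to\infty$ before $\lambda\to0$. They give no convergence rate and do not analyse gradient descent. The proofs use a diagonal drift and the unbounded support of $X_0$. For unequal rates, we establish both regimes but not the sharp critical window.

## 6 Conclusion

Weight decay can make an arbitrarily wide PD-NJ-ODE continue exponential growth at all lead times from a finite training window, as Andersson et al. (2024) expected. It does so only when the window is long enough to make a latent clock too expensive. For equal rates, the critical window is asymptotically $2(d+1)\log\mu/\mu$, so it grows with the number of coordinates that are learned together.

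## Appendix A: Rigidity of the Linear Model with Full Proof

We prove Proposition 3.7. Constants in $O(\cdot)$ depend only on $A$. Terms $o(1)$ tend to zero as $\delta\to0$ and $S\to\infty$, uniformly in the model, in $x$ and in $s\le S$. Each step holds once $\delta$ is small and $S$ is large.

Let $\bar K=\int\alpha\otimes\omega\,d\nu_f$ and $\bar P=\int\alpha\otimes\omega\,d\nu_g$. Let $\beta(x,s)$ and $\beta_g(x,s)$ be the inactive masses of $f$ and $g$, so that $\|K-\bar K\|\le\beta$ and $\|P-\bar P\|\le\beta_g$. For an orthogonal projection $p$ and $|\alpha|,|\omega|\le1$, expanding the squares gives
$$
2\big(1-\langle p\alpha,\omega\rangle\big)\ge|p(\alpha-\omega)|^2+|\alpha-p\alpha|^2+|\omega-p\omega|^2+(1-|\omega|^2). \tag{5}
$$

### A.1 The Model Is Close to the Linear One

**Step 1: jump network and readout.** By the proof of Lemma 3.5, the inactive masses of $\rho$ and $g$ at $s=0$ are at most $\delta$. Hence
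$$
Z(x,0)-Z(x',0)=O(\delta),\qquad \bar PZ(x,0)=I+O(\delta). \tag{6}
$$
Fix one generic $x$, and take $B=V|B|$ from that proof. Then $V:\mathbb R^d\to\mathcal H$ is an isometry and
$$
\operatorname{tr}\big(|B|+|B|^{-1}-2I\big)+\int\big(1-1_{\rm active}\langle V\alpha,\omega\rangle\big)\,d\nu_g\le\delta .
$$
Both terms are nonnegative. Thus $|B|=I+O(\sqrt\delta)$, $|\nu_g|=d+O(\sqrt\delta)$, and
$$
\int\big(1-\langle V\alpha,\omega\rangle\big)\,d\nu_g\le2\delta. \tag{7}
$$
Applying (5) to $V\alpha$, $\omega$ and $p=VV^*$ gives $\bar P(1-VV^*)=O(\sqrt\delta)$. With (6), it follows that
$$
D\rho=V+O(\sqrt\delta),\qquad \bar P=V^*+O(\sqrt\delta). \tag{8}
$$

**Step 2: vector field.** Write $Z=J+\iota e^{-sA}$, where $J$ maps into $\mathcal H$. The volume of $Z$ is nonincreasing, and $PJ=PZ=I$. So the singular values of $Z$ and $J$ lie in $[1/C,C]$.

By Liouville's formula, there is then a point $(x,s)$ with $\operatorname{tr}(\Pi_ZK)\ge\operatorname{tr}A-C/S\ge|\nu_f|-C/S$. By (5), $\int|\alpha-\omega|^2d\nu_f=o(1)$. Since $\alpha\in\mathcal H$, we get $K\iota=o(1)$ everywhere. From $\dot J=KJ-JA+K\iota e^{-sA}$ we conclude that
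$$
\tfrac{d}{ds}\log\operatorname{vol}J\le-\beta+o(1)e^{-s}.
$$
Therefore $\operatorname{vol}J\le1+o(1)$, and
$$
1\le\operatorname{vol}P\,\operatorname{vol}J\le\Big(\frac{|\nu_g|-\beta_g}{d}\Big)^d(1+o(1))\exp\Big(-\int_0^s\beta\Big).
$$
Hence $\beta_g=o(1)$ and $\int_0^S\beta=o(1)$. By (8), $V^*J=I+o(1)$, and the volume bound then gives $J=V+o(1)$.

Integrating the equation for $J$ over $[0,1]$ yields $\bar KV=VA+o(1)$. In particular, $\operatorname{tr}(VV^*\bar K)\ge|\nu_f|-o(1)$, so $\bar K(1-VV^*)=o(1)$ by (5). Altogether,
$$
Z=V+\iota e^{-sA}+o(1),\qquad \bar K=VAV^*+o(1). \tag{9}
$$

**Step 3: the growing subspace.** Let $\Pi$ be the spectral projection of $\bar K$ for the eigenvalues with real part above $\frac12$. It commutes with $\bar K$, and by (9) it has rank $d$ and equals $VV^*+o(1)$. Its range $E=\bar KE$ lies in $\mathcal H$. The orthogonal projection $\Pi_E$ onto $E$ also equals $VV^*+o(1)$. Define
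$$
\eta=\operatorname{tr}A-\operatorname{tr}(\Pi_E\bar K)=\varepsilon+\int\big(1-\langle\Pi_E\alpha,\omega\rangle\big)\,d\nu_f\ \ge\ \varepsilon. \tag{10}
$$
Write $\perp$ for components orthogonal to $E$. By (5), $\int(|\alpha^\perp|^2+|\omega^\perp|^2)\,d\nu_f\le2\eta$.

Since $E$ is invariant, $(1-\Pi_E)\bar K=(1-\Pi_E)\bar K(1-\Pi_E)$ has norm at most $\eta$. By Cauchy–Schwarz, $\|(1-\Pi_E)(\bar K-K)\|\le\sqrt{2\eta\beta}$. As $1-\Pi=(1-\Pi)(1-\Pi_E)$, we obtain
$$
\|(1-\Pi)K\|\le C\big(\eta+\sqrt{\eta\beta}\big). \tag{11}
$$

### A.2 All Errors Are Controlled by $\delta$

Set
$$
b=\operatorname*{ess\,sup}_x\frac1S\int_0^S\beta(x,s)\,ds,\qquad \zeta=\delta+\eta+b .
$$
Let $\Omega=[1,2]^d$. Let $S_0=S$ if $A=I$, and $S_0=2$ otherwise.

**Step 4: few neurons are inactive on $\Omega$.** We claim that
$$
\beta+\beta_g=O(\zeta)\quad\text{on }\Omega\times[0,S_0]. \tag{12}
$$
On this set, the direction of $y=e^{sA}x$ stays in a fixed compact subset of the open orthant. Choose $\kappa=\kappa(A)>0$ so small that $\langle\xi,y\rangle>\kappa|y|$ there, whenever $|\xi|\ge\frac12$ and $\min_i\xi_i\ge-\kappa$.

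Call a neuron of $f$ or $g$ *aligned* if $\xi=V^*\omega$ satisfies $|\xi|\ge\frac12$ and $|\omega-V\xi|\le\kappa/4$. By (5), (7), (10) and Markov's inequality, the other neurons have mass $O(\delta+\eta)$.

For an aligned neuron, (2) and (9) give $\langle\omega,U\rangle=\langle Z^*\omega,y\rangle$ with $|Z^*\omega-\xi|\le\kappa/2$. There are two cases.

- If $\min_i\xi_i\ge-\kappa$, the neuron is active on $\Omega\times[0,S_0]$.
- If $\xi_i<-\kappa$, take $x$ so close to the $i$-th unit vector that $y/|y|$ stays within $\kappa/2$ of that vector until time $S$. Such $x$ form a set of positive measure, and there the neuron is inactive for all $s\le S$. For each $i$, these neurons therefore have mass at most $b$ in $f$ and at most $\delta$ in $g$.

This proves (12).

**Step 5: the non-growing part hardly reaches the output.** Put
$$
W=\bar P\Pi Z=I+o(1),\qquad \tilde W=\bar P(1-\Pi)Z,\qquad \Theta(x)=\tilde W(x,0).
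$$
The restriction of $\bar P$ to $E$ has a bounded inverse. So $\bar P\Pi\bar K=\hat A\bar P\Pi$ for a matrix $\hat A=A+o(1)$ with trace $\operatorname{tr}A-\eta$. By (2),
$$
\dot W=\hat AW-WA-\bar P\Pi(\bar K-K)Z,\qquad \dot{\tilde W}=-\tilde WA+\bar P(1-\Pi)KZ. \tag{13}
$$
On $\Omega\times[0,S_0]$, both last terms are $O(\zeta)$ and $W+\tilde W=I+O(\zeta)$, by (11) and (12). Solving (13) gives
$$
e^{s\hat A}W(x,0)+\Theta(x)=e^{sA}+O(\zeta),\qquad s=0,1,2 .
$$
From each of the last two identities, subtract $e^{\hat A}$ times the preceding one. This yields
$$
(I-e^{\hat A})\Theta=e^A-e^{\hat A}+O(\zeta)=(e^A-e^{\hat A})e^A+O(\zeta).
$$
Since $e^A-I$ is invertible, $e^{\hat A}=e^A+O(\zeta)$. Hence $\hat A=A+O(\zeta)$ and $\Theta=O(\zeta)$ on $\Omega$. By (6), on the whole orthant,
$$
\Theta(x)=O(\zeta),\qquad W(x,0)=I+O(\zeta). \tag{14}
$$

**Step 6: a volume balance over the whole window.** Let $G=ZW^{-1}\bar P\Pi$. By (8) and (9), $G=\Pi_E+\iota e^{-sA}V^*+o(1)$. Using (13) and $|\iota^*\omega|\le|\omega^\perp|$, we get
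$$
\begin{aligned}
\tfrac d{ds}\log\det W&=-\eta-\int_{\rm inactive}\langle G\alpha,\omega\rangle\,d\nu_f\\
&\le\operatorname{tr}(\Pi_EK)-\operatorname{tr}A+e^{-s}\sqrt{2\eta\beta}+o(1)\beta .
\end{aligned}
$$
The difference of traces is at most $-\beta$ and also at most $\beta-\eta$. It is therefore at most $-(\beta+\eta)/3$. Since $e^{-s}\sqrt{2\eta\beta}\le\beta/24+12e^{-2s}\eta$,
$$
\tfrac d{ds}\log\det W\le-\tfrac14(\beta+\eta)+12e^{-2s}\eta. \tag{15}
$$

For a lower bound on $\det W$, write $W=I+M-\tilde W$ with $M=(\bar P-P)Z$. Then $\|M\|\le C\beta_g$, and by (7) and (9),
$$
\operatorname{tr}M=\int_{\rm inactive}\langle J\alpha,\omega\rangle\,d\nu_g\ge(1-o(1))\beta_g-2\delta .
$$
Since $W=I+o(1)$, it follows that
$$
\log\det W\ge\operatorname{tr}(W-I)-o(1)\|W-I\|\ge-C\big(\delta+\|\tilde W\|\big).
$$
Moreover, (11), (13), (14) and Cauchy–Schwarz give $\|\tilde W\|\le C\zeta+C\big(\eta\int_0^S\beta\big)^{1/2}$.

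Now integrate (15), use (14) at time zero, and absorb the square root. We find $\int_0^S(\beta+\eta)\,ds\le C\zeta$ for almost every $x$. Thus $S(b+\eta)\le C(\delta+\eta+b)$, and for large $S$,
$$
S(b+\eta)\le C\delta,\qquad \zeta\le2\delta. \tag{16}
$$
As $\varepsilon\le\eta$, this proves part 1.

### A.3 The Remaining Claims

**Step 7: equal rates.** Let $A=I$, and work on $\Omega\times[0,S]$. By Steps 4 and 5 and (16), all of $K-\bar K$, $P-\bar P$, $(1-\Pi)K$, $W-I$ and $\dot W$ are $O(\delta)$. By Lemma 3.6, $Q=O(1)$.

Since $PQ=0$, we have $\bar PQ=O(\delta)$. At time zero, $Q=(1-K)Zx$, so $\bar P(1-\Pi)Q=\Theta x+O(\delta)=O(\delta)$. The derivative of this quantity is $\bar P(1-\Pi)KQ=O(\delta)$. Therefore
$$
q:=\bar P\Pi Q=O(S\delta).
$$
The map $q$ is Lipschitz in $x$, with $\partial_xq=\bar P\Pi(1-K)e^sZ=-e^s\dot W$. For almost every $s\in[S-1,S]$, the divergence theorem gives
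$$
\Big|\int_\Omega\operatorname{tr}\dot W\,dx\Big|\le CSe^{-S}\delta .
$$
On the other hand, (15) gives $\operatorname{tr}\dot W=\frac d{ds}\log\det W+O(\delta^2)\le-\eta/8+C\delta^2$ at these times. Hence $\varepsilon\le\eta\le C(Se^{-S}+\delta)\delta$, which is part 2.

**Step 8: the case $\delta=0$.** By (16), $\eta=b=0$. By (5) and (10), almost every neuron of $f$ has $\alpha=\omega\in E$. So $f$ ignores the input $\iota x$, the operator $\bar K$ is symmetric with range $E$, and $\Pi=\Pi_E$.

By (8), $\rho(x)=Vx$ and $\bar P=V^*$. Then $0=\Theta=V^*(1-\Pi_E)V$ shows that $E$ is the range of $V$, and $\hat A=A$ gives $\bar K=VAV^*$.

Since $b=0$, we have $K=\bar K$, so
$$
U(x,s)=Ve^{sA}x+\iota x\qquad\text{for }s\le S .
$$
At $s=0$ this shows that $f(Vy)=VAy$ and $g(Vy)=y$ for every $y\in\mathbb R_+^d$. The orthant is invariant under $e^{sA}$, so the same formula for $U$ solves the ODE for all $s\ge0$. Hence $Y=e^{sA}x$ for all $s\ge0$, which is part 3. ∎
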